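\documentclass[aps,pre,twocolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Exact Error Distribution of the Wang-Landau Algorithm\\ at a Fixed Modification Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhou and Bhatt proved that the Wang-Landau algorithm with independent records keeps returning to within $O(\sqrt{\ln f})$ of the true density of states. We solve their model exactly, for every modification factor $f$ and any number of macroscopic states, together with an extension that has correlated records. The limiting histogram is the true entropy in base $f$, plus explicit independent noise, rounded to integers. This gives the bias in closed form, the variance up to exponentially small terms, the convergence time, and an estimator whose error vanishes at fixed $f$. Metropolis sampling with $S$ trial moves per record approaches this solution at a log-normal rate in $S$, which is sharp for the Ising model.
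\end{abstract}

\maketitle

The Wang-Landau (WL) algorithm~\cite{WL} estimates a density of states by running a random walk and multiplying the current estimate by $f>1$ wherever the walk is recorded. Each stage of a simulation uses a fixed $f$. Zhou and Bhatt~\cite{ZB} analyzed such a stage when successive records are independent. Their main theorem is a drift inequality. It forces the sampling distribution $p(t)$ on $N$ macroscopic states back into any ball around the uniform distribution $p^{(0)}$ of radius greater than $\pi(f)/\sqrt N$, where
\[
\pi(f)^2=\frac{\ln f}{1-1/f}-1 .
\]
They inferred an error of order $\sqrt{\ln f}$, which simulations support~\cite{Lee}. Later, Jacob and Ryder~\cite{JR} proved that the histogram becomes flat at fixed $f$ when the proposal density is bounded below. Convergence and central limit theorems hold when $f$ decreases to $1$~\cite{AL,Fort}, and Gaussian approximations are available for stochastic approximation with a small constant step~\cite{SA}. Fluctuation bounds for a closely related sampler are given in Ref.~\cite{DA}. The case $N=2$ has been treated analytically~\cite{Toth,ML}, and explicit stationary laws are known for models whose penalty grows continuously in time~\cite{BLP,JLZ}. As far as we know, four questions have had no exact answer for general $N$ and $f$, even in the setting of Ref.~\cite{ZB}:
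(i) What is the distribution of the error?
(ii) Does averaging remove it?
(iii) When is the initial guess forgotten?
(iv) How large is the effect of correlations between records?

Here we replace the drift inequality by the limiting law itself (Theorem~\ref{law}). From it we obtain the bias and variance (Theorem~\ref{moments}), the convergence time (Theorem~\ref{time}), and an exact way of averaging (Corollary~\ref{estimator}). We then determine how fast the Metropolis algorithm approaches this law as its records are spaced further apart (Theorem~\ref{metropolis}).

Let macroscopic state $i=1,\dots,N$ contain $\rho_i>0$ configurations, with $N\ge2$. Let $\theta_i>0$ be the initial guess, and $h_i(t)$ the number of the first $t$ records that fall in state $i$. The estimate is $\rho'_i(t)=\theta_if^{h_i(t)}$. We write
\[
\gamma=\ln f,\quad q=1/f,\quad y_i=\rho'_i/\rho_i,\quad r_i=\log_f y_i ,
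\]
and $a_i=y_i(0)=\theta_i/\rho_i$. Thus $\gamma(r_i-r_j)$ is the error in $\ln(\rho_i/\rho_j)$. In the model of Ref.~\cite{ZB}, the next record is $j$ with probability
\[
p_j(t)=\frac{1}{Z(t)\,y_j(t)},\qquad Z(t)=\sum_k\frac1{y_k(t)} .
\]
We also allow the walk to linger. Fix $\alpha_i\in(0,1]$ and $\beta_i=1-\alpha_i$. A record in state $i$ is repeated with probability $\beta_i$, and otherwise a fresh state is drawn. The next record is $j$ with probability
\begin{equation}
\label{rule}
\beta_i\delta_{ij}+\alpha_i\,\frac{\alpha_jp_j(t)}{\sum_k\alpha_kp_k(t)} ,
\end{equation}
and the first record is a fresh draw. For frozen weights this rule is in detailed balance with $p$, so it is a valid sampler with an adjustable correlation time in each state. The case $\alpha_i\equiv1$ is that of Ref.~\cite{ZB}, and we call it the case of \emph{independent records}.

The solution involves two kinds of noise,
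\begin{equation}
\label{noise}
I=\sum_{k\ge0}q^k\eta_k,\qquad X_i=\sum_{k\ge0}X_{ik}.
\end{equation}
All summands are independent. The $\eta_k$ are exponential with mean $1$, and $X_{ik}$ is a nonnegative integer with $\Prob\{X_{ik}\ge n\}=(\beta_iq^k)^n$. We put $L=-\log_fI$. Note that $X_i=0$ for independent records.

Our first step is to give each macroscopic state its own clock in a continuous time $s$. This embedding is standard for urn models~\cite{AK,Davis}. A single clock with $\alpha_i=1$ is a continuous-time form of the approximate counter of Morris~\cite{Morris,Flajolet}, and sums like $I$ are studied in Refs.~\cite{BBY,GRZ}. Let $\xi_{ik}$, $k\in\mathbb Z$, be independent, equal to $0$ with probability $\beta_i$ and otherwise exponential with mean $1/\alpha_i$. Define
\begin{align*}
T_i(m)&=a_i\sum_{k<m}f^k\xi_{ik},\\
H_i(s)&=\max\{m\in\mathbb Z:T_i(m)\le s\}.
\end{align*}
Almost surely $T_i(m)$ is positive and finite, and it tends to $0$ and $\infty$ as $m\to-\infty$ and $m\to\infty$. By lack of memory, the $H_i$ are independent Markov processes on $s>0$. The process $H_i$ leaves $m$ at rate $\alpha_i/(a_if^m)$. It then advances one unit at a time, instantaneously, continuing after each unit with probability $\beta_i$. If each unit is counted as a record, the records obey Eq.~(\ref{rule}). This run has no beginning, and its histogram passes through exactly one vector of each total $t\in\mathbb Z$. Let $\Pi_t$ be the law of that vector.

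The variable $T_i(m)$ has the law of $a_if^{m-1}J_i$, where $J_i=T_i(1)/a_i$. For $|z|<1$ the $q$-binomial theorem gives
\[
\E e^{z\alpha_iJ_i}=\prod_{k\ge0}\frac{1-\beta_iq^kz}{1-q^kz}
=\sum_{n\ge0}z^n\prod_{k=0}^{n-1}\frac{1-\beta_iq^k}{1-q^{k+1}} .
\]
Setting $\beta_i=0$ gives the moments of $I$, while $\E q^{nX_i}=\prod_{k=0}^{n-1}(1-\beta_iq^k)$. Hence $\alpha_iJ_i$ and $Iq^{X_i}$ have the same moment generating function near $0$, and the same law. This law has no atoms, so different clocks never ring together.

The histogram passes through $h$ exactly when, for some $k$, the other coordinates have the values $h_i$ at time $T_k(h_k)$. This $k$ is unique, being the state of the last record. So for $\sum_ih_i=t$,
\begin{multline}
\label{visit}
\Pi_t(h)=\sum_k\int\Prob\{T_k(h_k)\in ds\}\\
\times\prod_{i\ne k}\bigl[\Prob\{T_i(h_i)\le s\}-\Prob\{T_i(h_i+1)\le s\}\bigr].
\end{multline}
The main observation is that Eq.~(\ref{visit}) involves only the laws of the individual variables $T_i(m)$. Any other independent nondecreasing sequences with these marginals produce the same $\Pi_t$. We may therefore use the geometric progressions $a_if^{m-1}I_iq^{X_i}/\alpha_i$, with a single copy $I_i$ of $I$ for each state. Then $H_i(s)$ becomes
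\begin{equation}
\label{round}
h_i=\lfloor x_i+L_i+\zeta\rfloor+X_i,\qquad x_i=\log_f\frac{\alpha_i\rho_i}{\theta_i},
\end{equation}
where $L_i=-\log_fI_i$ and $\zeta=1+\log_fs$.

It remains to bound the total variation distance $d(t)$ between $\Pi_t$ and the law of the actual histogram $h(t)$. Return to the original clocks and put $A_i(s)=H_i(s+T_i(1))$. The process $H_i$ is $A_i$ delayed by the independent time $T_i(1)$. The actual run is obtained by delaying $A_i$ instead by an independent exponential time of mean $a_i/\alpha_i$, before which the coordinate is $0$. Both delays have second moment at most $2a_i^2/[\alpha_i(1-q)]^2$.

Consider a fixed delay $\tau\le s/4$. Its effect at time $s$ is that of multiplying the jump rate of $A_i$ by $1-\epsilon$ on $(s/2,s]$, with $\epsilon=2\tau/s$. The relative entropy of the original path with respect to the slowed one is $-\ln(1-\epsilon)-\epsilon\le\epsilon^2$ times the mean number of jumps of $A_i$ in that interval. Since $A_i\ge H_i$ and the rate decreases with the level, this number is at most
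\[
\sum_m\Prob\{s/2<a_if^{m-1}J_i\le s\}\le1+1/\gamma .
\]
The squared Hellinger distance $\sum(\sqrt P-\sqrt{P'})^2$ is at most the relative entropy, and also at most $2$. For every $\tau$, it is therefore at most $32(1+1/\gamma)\tau^2/s^2$ between the delayed and undelayed values at time $s$. It is convex, it is subadditive over independent coordinates, and its square root bounds the total variation distance. We apply this to both delays and couple the two runs at time $s$. If they agree there, they can be continued together, and they share the histogram of total $t$ unless that total has already been passed. Thus, for every $s>0$,
\begin{equation}
\label{tv}
d(t)\le\frac{16\sqrt{1+1/\gamma}\,\|a/\alpha\|}{(1-q)s}+\Prob\Bigl\{\sum_iH_i(s)>t\Bigr\},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and $(a/\alpha)_i=a_i/\alpha_i$. Letting $t\to\infty$ and then $s\to\infty$ proves our main result.

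\begin{theorem}
\label{law}
Let $N$, $f$, $\rho_i$, $\theta_i$ and $\alpha_i$ be arbitrary. Take $L_1,\dots,L_N$ and $X_1,\dots,X_N$ independent, as in Eq.~(\ref{noise}). Then $\Pi_t$ is the law of the vector (\ref{round}), with $\zeta$ chosen so that $\sum_ih_i=t$. The total variation distance between the law of $h(t)$ and $\Pi_t$ obeys Eq.~(\ref{tv}) and tends to $0$.
\end{theorem}

Only histograms modulo a common constant matter, and for these $\Pi_{t+N}=\Pi_t$. Let $\bar\Pi$ be the average over one period. Together with the last record, such a histogram forms an irreducible Markov chain, which is positive recurrent by Theorem~\ref{law}. Hence $\bar\Pi$ gives the long-run averages of a single simulation. For independent records, Theorem~\ref{law} also shows that one record maps $\Pi_t$ to $\Pi_{t+1}$, and Eq.~(\ref{round}) gives
\begin{equation}
\label{sandwich}
q\,I_j/I_i\le y_i/y_j\le f\,I_j/I_i .
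\end{equation}

We need the tails of $I$. First, $\E e^{I/2}=\prod_k(1-q^k/2)^{-1}$ is finite. Second, as $u\to\infty$ at fixed $f$,
\begin{equation}
\label{tail}
e^{-u^2/(2\gamma)-O(u\ln u)}\le\Prob\{I\le e^{-u}\}\le e^{-u^2/(2\gamma)} .
\end{equation}
For the upper bound, every term of $I$ must be at most $e^{-u}$, which has probability at most $\prod_k\min(1,e^{\gamma k-u})$. For the lower bound, choose $n=u/\gamma+O(1)$ so that the terms with $k\ge n$ have total mean at most $e^{-u}/4$. Their sum is at most $e^{-u}/2$ with probability at least $1/2$. Each earlier term is at most $e^{-u}/(2n)$ with probability at least $\min(1,e^{\gamma k-u})/(4n)$. In particular, all ratios $y_i/y_j$ have finite moments of every order for independent records.

We can now see what the ball of Ref.~\cite{ZB} represents. For independent records $1/y_i=f^{-\zeta}I_if^{\{x_i+L_i+\zeta\}}$, where braces denote the fractional part. Suppose that $N\to\infty$ at fixed $f$ and that the $x_i$ become equidistributed modulo $1$. Chebyshev's inequality gives, for $n=1,2$ and fixed $\zeta$,
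\[
\frac1N\sum_iy_i^{-n}\to f^{-n\zeta}\,\E I^n\,\frac{f^n-1}{n\gamma}
\]
in probability. The left side is monotone in $\zeta$ and the limit is continuous, so the convergence is uniform on $0\le\zeta\le1$. That range suffices, because $p$ is periodic in $\zeta$. Since $\E I^2/(\E I)^2=2/(1+q)$, we get $N\|p\|^2\to\gamma/(1-q)$. Moreover, the tail bounds give $-\ln\min_iI_i\sim\sqrt{2\gamma\ln N}$ and $\ln\max_iI_i=O(\ln\ln N)$ in probability. With Eq.~(\ref{sandwich}), this yields:

\begin{corollary}
\label{sphere}
For independent records, fixed $f$ and $N\to\infty$, the following limits hold in probability under $\Pi_t$. For any density of states,
\[
\max_{i,j}\ln(y_i/y_j)\big/\sqrt{2\ln f\,\ln N}\to1 .
\]
If the $x_i$ become equidistributed modulo $1$, then $\sqrt N\,\|p-p^{(0)}\|\to\pi(f)$.
\end{corollary}

The radius found by Zhou and Bhatt is thus exact in this limit, and $p(t)$ concentrates on the surface of their ball.

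Next we compute the mean and variance of the error under $\bar\Pi$, for finite $N$ and general $\alpha_i$. Put $z_i=x_i+L_i$ and $\psi(u)=\frac12-\{u\}$. As $\zeta$ increases by $1$, each coordinate of Eq.~(\ref{round}) steps once. Averaging over a period therefore amounts to setting $\zeta=-z_k$, with $k$ uniform and independent of the noise. Hence
\begin{multline}
\label{split}
r_i-r_j=\log_f(\alpha_i/\alpha_j)+X_i-X_j\\+L_i-L_j+\Psi,
\end{multline}
where $\Psi=\psi(z_i-z_k)-\psi(z_j-z_k)$ and $i\ne j$. We use the known Mellin transform~\cite{BBY}
\begin{equation}
\label{mellin}
\E I^z=\Gamma(1+z)\prod_{n\ge1}\frac{1-q^{n+z}}{1-q^n},\qquad\operatorname{Re}z>-1 .
\end{equation}
The product has period $\omega=2\pi\mathrm i/\gamma$. For integer $m\ne0$ it follows that $\E e^{-2\pi\mathrm imL}=\Gamma(1+m\omega)$, whose squared modulus is $(2\pi^2m/\gamma)/\sinh(2\pi^2m/\gamma)$. The series $\sum_{m\ge1}\sin(2\pi mu)/(\pi m)$ converges boundedly to $\psi(u)$ off the integers. So for fixed $k\ne i$ we have $\E\psi(z_i-z_k)=B(x_i-x_k)$, where
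\begin{equation}
\label{B}
B(u)=\frac{2\pi}{\gamma}\sum_{m\ge1}\frac{\sin2\pi mu}{\sinh(2\pi^2m/\gamma)} .
\end{equation}
The two terms $\psi(0)$, from $k=i$ and $k=j$, cancel in the average over $k$. This determines the mean.

For the variance let $\gamma\le1$ and $\tilde L=L-\E L$. Write the density of $\{L\}$ as $1+\phi_0$, and let $\phi_1$ be the density of the signed measure $\E[\tilde L;\{L\}\in du]$. Both $\phi_0$ and $\phi_1$ integrate to zero. By Eq.~(\ref{mellin}), their other Fourier coefficients are $\Gamma(1+m\omega)$ and
\[
-\gamma^{-1}\bigl[\Gamma'(1+m\omega)-\Gamma'(1)\Gamma(1+m\omega)\bigr].
\]
By Stirling's formula both functions are uniformly $O(\gamma^{-2}e^{-\pi^2/\gamma})$.

For fixed $k$, the variable $\Psi$ is a bounded function of at most three fractional parts, and it is invariant under their common rotation. Write $\E\Psi^2$, $\E\tilde L_i\Psi$ and $\E\tilde L_j\Psi$ as integrals and expand the products of densities. A term with exactly one factor $\phi_0$ or $\phi_1$ vanishes, because integrating out the other variables leaves a constant. Up to $O(\gamma^{-4}e^{-2\pi^2/\gamma})$, the last two expectations are therefore zero, and the first takes its value for uniform fractional parts. That value is $1/3$ if $k\in\{i,j\}$ and $1/6$ otherwise, so its average is $1/6+1/(3N)$. The square of the mean of $\Psi$ is absorbed in the remainder.

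Finally, Eq.~(\ref{mellin}) gives $\Var L=\pi^2/(6\gamma^2)-\Sigma(\gamma)$, where $\Sigma(\gamma)=\sum_{n\ge1}e^{-n\gamma}/(1-e^{-n\gamma})^2$. Modular identities simplify such sums, as in the analysis of approximate counting~\cite{KP}. The transformation law of the Eisenstein series $E_2$~\cite{Zagier} reads
\[
\Sigma(\gamma)=\frac{\pi^2}{6\gamma^2}-\frac1{2\gamma}+\frac1{24}
-\frac{4\pi^2}{\gamma^2}\,\Sigma\Bigl(\frac{4\pi^2}\gamma\Bigr).
\]
Thus $2\Var L=1/\gamma-1/12+O(\gamma^{-2}e^{-4\pi^2/\gamma})$. Adding the independent contributions of $X_i$ and $X_j$ in Eq.~(\ref{split}) proves the following.

\begin{theorem}
\label{moments}
Put
\[
\mu_i=\log_f\alpha_i+\sum_{n\ge0}\frac{\beta_i}{f^n-\beta_i},\quad
v_i=\sum_{n\ge0}\frac{\beta_if^n}{(f^n-\beta_i)^2}.
\]
Under $\bar\Pi$, for $i\ne j$ and every $f>1$,
\begin{multline*}
\E(r_i-r_j)=\mu_i-\mu_j\\+\frac1N\sum_k\bigl[B(x_i-x_k)-B(x_j-x_k)\bigr].
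\end{multline*}
For $\gamma\le1$, with an absolute constant in the remainder,
\begin{multline*}
\Var(r_i-r_j)=\frac1{\gamma}+\frac1{12}+\frac1{3N}+v_i+v_j\\+O\bigl(\gamma^{-4}e^{-2\pi^2/\gamma}\bigr).
\end{multline*}
\end{theorem}

For independent records $\mu_i=v_i=0$, and the expansion of the variance in powers of $\ln f$ terminates. Ref.~\cite{ZB} took the fluctuation of the histogram to have mean zero. This is not exactly true, although the discrepancy is smaller than every power of $\ln f$. The bias in $\ln(\rho_i/\rho_j)$ is below $10^{-7}$ at $f=e$, but it is about $0.09$ for $f=e^4$, $N=2$ and $x_1-x_2=1/4$. Correlations matter much more. As $f\to1$, the Euler-Maclaurin formula gives $\mu_i\to\beta_i/(2\alpha_i)$ and $\gamma v_i\to\beta_i/\alpha_i$. Unequal correlation times thus cause a systematic error of order $\ln f$ in $\ln(\rho_i/\rho_j)$.

We now count the records needed to forget the initial guess, taking $\alpha_i\equiv1$ from here on. The geometric mean of the $y_i(t)$ is the deterministic quantity $G(t)=G(0)f^{t/N}$. Define
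\begin{equation}
\label{tstar}
t_*=\sum_i\log_f\frac{\|a\|}{a_i\sqrt\gamma},\qquad t=t_*+\frac{\lambda N}\gamma ,
\end{equation}
so that $G(t)=e^\lambda\|a\|/\sqrt\gamma$.

In continuous time $y_i$ jumps by $(f-1)y_i$ at rate $1/y_i$. Hence $a_if^{H_i(s+T_i(m))}$ has mean $a_if^m+(f-1)s$. Letting $m\to-\infty$ shows that $a_if^{H_i(s)}$ has mean at most $(f-1)s$. If $\sum_iH_i(s)>t$, the arithmetic mean of these $N$ numbers exceeds $G(t)$. The last term of Eq.~(\ref{tv}) is therefore at most $(f-1)s/G(t)$, and optimizing over $s$ gives
\[
d(t)\le8f^{1/2}(1+\gamma)^{1/4}e^{-\lambda/2}.
\]

The lower bound rests on the identity
\begin{equation}
\label{mart}
\E[\,y_i(t+1)-y_i(t)\mid h(t)\,]=(f-1)/Z(t),
\end{equation}
which is the analogue of the unbiasedness of Morris's counter. Its right side does not depend on $i$. So $M(t)=\sum_iw_iy_i(t)$ is a martingale whenever $\sum_iw_i=0$. The next increment has conditional second moment $(f-1)^2\sum_iw_i^2y_i/Z$. Put $b=(f-1)/\gamma$. We have $1/Z\le G/N$, by the inequality between harmonic and geometric means, and $\sum_{t'<t}G(t')^n/N\le G(t)^n/(n\gamma)$. Equation~(\ref{mart}) then gives $\E y_i(t)\le a_i+bG(t)$, and summing the increments gives
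\begin{equation}
\label{var}
\Var M(t)\le\gamma b^2\|w\|^2\bigl[\|a\|G(t)+\tfrac12bG(t)^2\bigr].
\end{equation}
The same computation can be started from $\Pi_{t_0}$. As $t_0\to-\infty$, the second moments of $y_i(t_0)$ vanish by Eq.~(\ref{sandwich}). Under $\Pi_t$, therefore,
\begin{equation}
\label{statvar}
\E M=0,\qquad\E M^2\le\tfrac12\gamma b^3\|w\|^2G(t)^2 .
\end{equation}
Choose $w_i=a_i-\bar a$, where $\bar a$ is the arithmetic mean of the $a_i$. The actual run has $\E M(t)=\|w\|^2$. Chebyshev's inequality at the threshold $\|w\|^2/2$, applied to both laws, gives
\[
1-d(t)\le8b^2\bigl(\sqrt\gamma\,e^\lambda+\tfrac12be^{2\lambda}\bigr)\|a\|^2/\|w\|^2 .
\]
The two bounds combine as follows.

\begin{theorem}
\label{time}
For independent records, write $t\ge0$ as in Eq.~(\ref{tstar}). There is a constant $C$, depending only on an upper bound for $f$, such that
\begin{align*}
d(t)&\le Ce^{-\lambda/2}&&(\lambda\ge0),\\
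d(t)&\ge1-Ce^{\lambda}\,\|a\|^2/\|a-\bar a\|^2&&(\lambda\le0).
\end{align*}
\end{theorem}

The ratio of norms is bounded unless the initial guess is already nearly correct. Apart from that case, convergence takes place at $t_*$, within a window of $O(N/\ln f)$ records. For a constant guess,
\[
t_*=\sum_i\log_f\frac{\rho_i}{\rho_{\min}}
+\frac N{2}\log_f\Bigl(\frac1{\ln f}\sum_i\frac{\rho_{\min}^2}{\rho_i^2}\Bigr).
\]
The first term is the accumulation time estimated in Ref.~\cite{ZB}, and the second is the correction to it.

The martingale also tells us how to average. Under $\Pi_t$ all the $y_i$ have the same mean, by Eq.~(\ref{statvar}). This mean is at least $G(t)$, by the inequality between arithmetic and geometric means. For $Y_t=(y_i-y_j)/G(t)$ in a stationary run we have $\E Y_t^2\le\gamma b^3$ and, exactly,
\[
\E Y_tY_{t+n}=f^{-n/N}\,\E Y_t^2 .
\]
Decorrelation thus takes $1/\ln f$ visits per state, more than the $1/\sqrt{\ln f}$ suggested in Ref.~\cite{ZB}. Since $\sum_{n\in\mathbb Z}f^{-|n|/N}\le1+2N/\gamma$, summing the covariances and applying the ergodic theorem gives:

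\begin{corollary}
\label{estimator}
For independent records and any fixed $f>1$, the averages
\[
\hat\rho_i=\frac1n\sum_{t=0}^{n-1}\theta_if^{h_i(t)-t/N}
\]
converge almost surely to $K\rho_i$, where the constant $K>0$ does not depend on $i$. In a run started from $\Pi_0$,
\[
\E\Bigl(\frac{\hat\rho_i}{K\rho_i}-\frac{\hat\rho_j}{K\rho_j}\Bigr)^2
\le\Bigl(\frac{f-1}{\ln f}\Bigr)^3\,\frac{2N+\ln f}{n}.
\]
\end{corollary}

As $f\to1$ this bound tends to $2N/n$, the value obtained by counting $n$ independent records drawn with the exact weights.

Finally we turn to genuine Metropolis sampling. Let $Q$ be a symmetric irreducible matrix of trial moves on a finite set of configurations, with $Q(\sigma,\sigma)\ge1/2$. An example is to give a random value to a random Ising spin. A move from state $i$ to state $j$ is accepted with probability $\min(1,\rho'_i/\rho'_j)$, and a record is made after every $S$ trial moves. Let $\kappa$ be the least number of macroscopic states whose removal leaves the graph of $Q$ disconnected. We assume that such a set exists. One might expect the effect of correlations to decay exponentially in $S$. However, the noise in the histogram occasionally raises a barrier of height $\ln S$ on a separating set, and we will show that these events set the rate.

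Below, $c$ and $C$ are positive constants that may depend on the system, $\theta$ and $f$, but not on $h$ or $S$. Put $\ell=\ln S$ and $u_i=\ln(y_i/\min_ky_k)$. Let $\Delta$ be the largest of the $u_i$ and $u_*$ the $\kappa$th largest. The Metropolis matrix $P_h$ has nonnegative spectrum. Its equilibrium $\nu_h$ lies between $ce^{-u_i}$ and $Ce^{-u_i}$ on state $i$. Its Dirichlet form is the sum over edges
\[
\mathcal E(g)=\sum_{\{\sigma,\sigma'\}}Q(\sigma,\sigma')
\min[\nu_h(\sigma),\nu_h(\sigma')]\,[g(\sigma)-g(\sigma')]^2 ,
\]
whose coefficients we call conductances. We need three estimates for large $S$. The first is
\begin{equation}
\label{lower}
P_h^S(\sigma,\sigma)\ge\nu_h(\sigma),\qquad P_h^S(\sigma,\sigma')\ge ce^{-C\Delta}.
\end{equation}
The spectral decomposition gives the left inequality, for every power of $P_h$. For the right one, follow a shortest path to $\sigma'$ and then use the left one.

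Second, let $\mathcal T$ be the set of configurations in states with $u_i>\Delta-\gamma$. Then, for every $\sigma$,
\begin{equation}
\label{top}
P_h^S(\sigma,\mathcal T)\le C(e^{-\Delta}+S^{-1/2}).
\end{equation}
Indeed, $(1-z)z^{2S}\le1/S$ on $[0,1]$, so the density $g=P_h^S(\sigma,\cdot)/\nu_h$ has $\mathcal E(g)\le1/[S\nu_h(\sigma)]\le Ce^\Delta/S$. Every conductance is at least $ce^{-\Delta}$ and $\min g\le1$, so $g\le1+Ce^\Delta/\sqrt S$. Multiplying by $\nu_h(\mathcal T)\le Ce^{-\Delta}$ gives Eq.~(\ref{top}).

The third estimate is
\begin{equation}
\label{delta}
\delta(h)\equiv\max_\sigma\|P_h^S(\sigma,\cdot)-\nu_h\|_{\rm TV}\le Ce^{\Delta-cSe^{-u_*}} .
\end{equation}
To see it, rank the states by decreasing $u_i$ and fix $\sigma_0$ in the last one. If $\sigma$ lies in the $m$th state, remove the first $\min(m,\kappa)-1$ states. The rest is connected, so $\sigma$ is joined to $\sigma_0$ by a path whose conductances are at least $ce^{-u_*}\nu_h(\sigma)$. By the Cauchy-Schwarz inequality, $\sum_\sigma\nu_h(\sigma)[g(\sigma)-g(\sigma_0)]^2\le Ce^{u_*}\mathcal E(g)$ for every $g$. The spectral gap is thus at least $ce^{-u_*}$, and Eq.~(\ref{delta}) follows.

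We now show that the chain $(\sigma,h)$, with $h$ taken modulo constants, is stable uniformly in large $S$. We use Harris's theorem in the following form~\cite{HM}. Suppose that a kernel $\mathcal P$ and a function $W\ge1$ satisfy $\mathcal PW\le W/2+C_1$. Suppose also that from $\{W\le5C_1\}$ one step reaches a fixed state with probability at least $c_1>0$. Then there is a unique invariant law, under which $\E W\le2C_1$. The total variation distance from it after $n$ steps is at most $C_2e^{-c_2n}$ times the initial value of $W$, where $C_2$ and $c_2>0$ depend only on $C_1$ and $c_1$.

Following Ref.~\cite{JLZ}, take $W=e^V$ with $V=\sum_i(\max_kr_k-r_i)$, so that $\Delta\le\gamma V\le N\Delta$. A record lowers $V$ by $1$ unless it falls in $\mathcal T$, and it never raises $V$ by more than $N-1$. By Eq.~(\ref{top}), the mean of $W$ after one record is at most $W/2+C$ for all large $S$. After any number of records it is at most $W/2+2C$. Sublevel sets of $W$ are finite. Fix $\sum_ih_i$ modulo $N$, and let $n_0$ be a sufficiently large multiple of $N$, independent of $S$. By Eq.~(\ref{lower}), every point of the required sublevel set leads to one fixed state in exactly $n_0$ records, with probability at least $c$. Harris's theorem therefore applies to blocks of $n_0$ records in each residue class. Averaging over the classes gives the unique stationary law, whose histogram marginal we call $\bar\Pi^S$.

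To compare it with $\bar\Pi$, start the Metropolis run and the independent run from the same histogram, drawn from $\bar\Pi$. Note that $W$ has finite mean under $\bar\Pi$, by Eq.~(\ref{sandwich}). Couple the runs record by record for $n_0\lceil\ell^3\rceil$ records. The independent run remains stationary, so
\[
\|\bar\Pi^S-\bar\Pi\|_{\rm TV}\le Ce^{-c\ell^3}+C\ell^3\,\E_{\bar\Pi}\delta(h).
\]
All the $I_i$ lie in $[e^{-\ell^2},\ell^3]$, except with probability $Ce^{-c\ell^3}$. By Eq.~(\ref{tail}) and independence, fewer than $\kappa$ of them lie below $\ell^6/S$, except with probability $C\exp[-\kappa(\ell-6\ln\ell)^2/(2\gamma)]$. Outside these two exceptions, Eq.~(\ref{sandwich}) gives $\Delta\le2\ell^2$ and $e^{u_*}\le fS/\ell^3$, so $\delta(h)\le Ce^{-c\ell^3}$. Hence
\begin{equation}
\label{rate}
\|\bar\Pi^S-\bar\Pi\|_{\rm TV}\le\exp\Bigl[-\bigl(\kappa+o(1)\bigr)\frac{\ln^2S}{2\ln f}\Bigr].
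\end{equation}
Since $|r_i-r_j|\le V$ and $\E e^V\le C$ under both laws, truncation at $V=\ell^3$ extends this bound to the moments of $r_i-r_j$.

For the converse, suppose that removing a set $\mathcal K$ of $\kappa$ states disconnects the graph, and that some component $D$ of the rest contains no configuration of some state $j\notin\mathcal K$. Fix $0<\epsilon<1$. The stationary Metropolis run has $\Delta\le C$ with probability at least $1/2$. From there, for each state of $\mathcal K$ in turn, let one of its configurations be recorded $m=\lceil(1+2\epsilon)\ell/\gamma\rceil$ times in succession. Then let a configuration in $D$ be recorded. By Eq.~(\ref{lower}), each of the $\kappa+1$ transfers has probability at least $S^{-C}$, and the $n$th repetition has probability at least $ce^{-\gamma n}$. The whole sequence has probability at least
\begin{equation}
\label{climb}
\exp\bigl[-\kappa(1+2\epsilon)^2\ell^2/(2\gamma)-C\ell\bigr].
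\end{equation}
Any move out of $D$ enters $\mathcal K$. During the next $\lfloor\epsilon\ell/\gamma\rfloor$ records, such a move is accepted with probability at most $CS^{-1-\epsilon}$. With probability at least $1/2$, all these records therefore fall in $D$. The histogram then satisfies
\begin{align*}
\ln(y_k/y_j)&\ge(1+2\epsilon)\ell-C&&\text{for all }k\in\mathcal K,\\
\ln(y_i/y_j)&\ge\epsilon\ell/N-C&&\text{for some }i\notin\mathcal K\cup\{j\}.
\end{align*}
By stationarity, this event has $\bar\Pi^S$-probability at least one quarter of (\ref{climb}). Under $\bar\Pi$ it requires either $I_j>\ell^3$ or small values of $\kappa+1$ independent variables. By Eqs.~(\ref{sandwich}) and (\ref{tail}), its probability is then at most
\[
\exp\Bigl[-\Bigl(\kappa(1+2\epsilon)^2+\frac{\epsilon^2}{N^2}-o(1)\Bigr)\frac{\ell^2}{2\gamma}\Bigr],
\]
which is negligible compared with (\ref{climb}). Since $\epsilon$ is arbitrary, we have proved:

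\begin{theorem}
\label{metropolis}
Fix $f>1$ and a finite system with trial moves $Q$ as above. For all large $S$ the Metropolis WL algorithm has a unique stationary law. As $S\to\infty$, its histogram marginal approaches the law $\bar\Pi$ for independent records at the rate (\ref{rate}). A bound of the same form holds for the changes in the mean and variance of $r_i-r_j$. Equality holds in (\ref{rate}) if some separating set of $\kappa$ states leaves a component that misses one of the remaining states.
\end{theorem}

For the ferromagnetic Ising model on a periodic square lattice, removing the first excited level isolates each ground state. Hence $\kappa=1$, and equality holds. The distribution of the histogram then converges faster than any power of $1/S$, but more slowly than any stretched exponential.

In summary, the model of Zhou and Bhatt is exactly solvable, and so is its extension (\ref{rule}) with correlated records. The answers to our four questions are as follows.
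(i) The error consists of independent noise in each state, followed by rounding.
(ii) The averaged histogram retains an explicit bias, whereas for independent records the average of $\theta_if^{h_i-t/N}$ converges to a multiple of $\rho_i$ at any $f$.
(iii) An inaccurate initial guess is forgotten after $t_*+O(N/\ln f)$ independent records.
(iv) Lingering adds the bias $\mu_i\ln f$ to $\ln\rho'_i$, and the effect of Metropolis correlations on the law of the histogram decays at the log-normal rate (\ref{rate}).
Theorem~\ref{metropolis} is asymptotic in $S$, with constants that depend on the system. We have not found the stationary law of Metropolis sampling at a given finite $S$.

\begin{thebibliography}{99}
\bibitem{WL} F. Wang and D. P. Landau, Phys. Rev. Lett. \textbf{86}, 2050 (2001).
\bibitem{ZB} C. Zhou and R. N. Bhatt, Phys. Rev. E \textbf{72}, 025701(R) (2005).
\bibitem{Lee} H. K. Lee, Y. Okabe, and D. P. Landau, Comput. Phys. Commun. \textbf{175}, 36 (2006).
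\bibitem{JR} P. E. Jacob and R. J. Ryder, Ann. Appl. Probab. \textbf{24}, 34 (2014).
\bibitem{AL} Y. F. Atchad\'e and J. S. Liu, Statist. Sinica \textbf{20}, 209 (2010).
\bibitem{Fort} G. Fort, B. Jourdain, E. Kuhn, T. Leli\`evre, and G. Stoltz, Math. Comp. \textbf{84}, 2297 (2015).
\bibitem{SA} Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, and S. T. Maguluri, arXiv:2602.13960.
\bibitem{DA} Q. Ding and V. Anantharam, arXiv:2605.30532.
\bibitem{Toth} B. T\'oth, Ann. Probab. \textbf{23}, 1523 (1995).
\bibitem{ML} A. N. Morozov and S. H. Lin, Phys. Rev. E \textbf{76}, 026701 (2007).
\bibitem{BLP} G. Bussi, A. Laio, and M. Parrinello, Phys. Rev. Lett. \textbf{96}, 090601 (2006).
\bibitem{JLZ} B. Jourdain, T. Leli\`evre, and P.-A. Zitt, Ann. Appl. Probab. \textbf{31}, 2441 (2021); arXiv:1904.08667.
\bibitem{AK} K. B. Athreya and S. Karlin, Ann. Math. Statist. \textbf{39}, 1801 (1968).
\bibitem{Davis} B. Davis, Probab. Theory Relat. Fields \textbf{84}, 203 (1990), where the construction is attributed to H. Rubin.
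\bibitem{Morris} R. Morris, Commun. ACM \textbf{21}, 840 (1978).
\bibitem{Flajolet} P. Flajolet, BIT \textbf{25}, 113 (1985).
\bibitem{BBY} J. Bertoin, P. Biane, and M. Yor, in \emph{Seminar on Stochastic Analysis, Random Fields and Applications IV}, Progr. Probab. Vol.~58 (Birkh\"auser, Basel, 2004), p.~45.
\bibitem{GRZ} F. Guillemin, P. Robert, and B. Zwart, Ann. Appl. Probab. \textbf{14}, 90 (2004).
\bibitem{KP} P. Kirschenhofer and H. Prodinger, RAIRO Inform. Th\'eor. Appl. \textbf{25}, 43 (1991).
\bibitem{Zagier} D. Zagier, in \emph{The 1-2-3 of Modular Forms} (Springer, Berlin, 2008), p.~1.
\bibitem{HM} M. Hairer and J. C. Mattingly, in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Progr. Probab. Vol.~63 (Birkh\"auser, Basel, 2011), p.~109.
\end{thebibliography}

\end{document}
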